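# A First-Order Theory of Points, Intervals and Boxes: How Many Languages in Dimension n?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conradie, Durhan and Sciavicco classified the first-order languages built from the 26 basic relations between points and intervals, and found that few of them differ in expressive power. We determine how much of this collapse survives in dimension $n$. The objects are products of points and intervals, and the $n$ axes are chosen independently from a class of linear orders, which may contain the one-point order. The logarithm of the number of expressively different languages is $\kappa^n$, up to factors polynomial in $n$. Here $\kappa=16$ for all linear orders, $8$ for dense orders, $4$ for unbounded orders, and $2$ for dense unbounded orders. For boxes alone the bases are $10$, $4$, $3$ and $1$. For boxes over dense unbounded orders we also give the complete classification in every dimension. In particular, with equality treated as an ordinary relation, the $2^{169}$ sets of basic rectangle relations yield exactly 37 languages over these orders.

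## 1. Introduction

Qualitative temporal reasoning rests on a small stock of relations: Allen's 13 between intervals [1], 3 between points, and 10 between the two sorts. Spatial reasoning often uses the same stock once per axis. For rectangles and boxes this gives the Rectangle and Block Algebras [2].

Many sets of these relations define one another in first-order logic. Conradie, Durhan and Sciavicco determined which ones do, over all linear orders and weakly discrete orders [6], and over dense orders and unbounded orders [7]. Their $2^{26}$ candidate languages reduce to a few tables, and the dense and unbounded cases are close. They suggest reasoning about rectangles as an area that could profit from the classification.

In this paper we ask how far such a reduction can go when there are $n$ axes, and hence $26^n$ relations, or $13^n$ between boxes. Let $N$ be the number of expressively different languages when the axes are chosen independently from a given class. For $n\ge3$ and $\kappa$ as in Tab. 1, we prove
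$$\frac{\kappa^{n-2}}{7\sqrt n}\ \le\ \log_2N\ \le\ 240\,n^3\kappa^n .$$

| | all orders, or weakly discrete | dense | unbounded | dense and unbounded |
|---|---|---|---|---|
| products of points and intervals | 16 | 8 | 4 | 2 |
| boxes only | 10 | 4 | 3 | 1 |

*Table 1. The base $\kappa$. One-point axes are allowed in the first two columns.*

Thus each hypothesis studied in [7] leaves doubly exponentially many languages of boxes, and the two hypotheses give different bases. When both hold, only $2^{(1+o(1))n\log_2n}$ languages of boxes remain, and we list them all.

**Previous Work and Motivations.** The closest results are the one-dimensional classifications [6, 7] and their precursor for intervals alone [8]. A modal analogue appears in [9]. Work on the Block Algebra has concentrated on constraint satisfaction. In particular, [5] classifies the complexity of the first-order expansions of its basic relations over $\mathbb Q$. Those languages contain every basic relation, so they are all equivalent in our sense. We know of no earlier classification or nontrivial bound for our problem when $n\ge2$.

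Three general ideas below are borrowed. Counting closed sets through independent sets is familiar from algebras with few subpowers [3]. Describing a ring of sets by its least members containing each element goes back to Birkhoff [4]. Labelling edges by group elements and studying closed walks is the method of gain graphs [10].

**Structure of the paper.** Section 2 fixes the notation. Sections 3 and 4 prove the definability and undefinability results behind the two bounds. Sections 5 and 6 do the same for the exact classification. Section 7 collects the theorems.

## 2. Basics

### 2.1. Syntax and semantics

Linear orders are nonempty, and an *interval* is a pair $[a,b]$ with $a<b$. Following [7], $\mathfrak R$ denotes the 26 basic relations and $\mathfrak I$ Allen's relations. We call their members *letters*. The letters of $\mathfrak I$ are *equals*, *meets*, *before*, *starts*, *finishes*, *during* and *overlaps*, written $\mathsf{e,m,b,s,f,d,o}$, and their inverses, written with a bar.

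We write $\mathsf{Lin}$, $\mathsf{Den}$ and $\mathsf{Unb}$ for the classes of all orders, dense orders, and orders with no least or greatest point. In the orders of $\mathsf{Dis}$, every non-greatest point has an immediate successor, and dually. Throughout, $\mathrm C$ is one of these four classes or $\mathsf{Den}\cap\mathsf{Unb}$.

**Definition 2.1.** A *structure over* $\mathrm C$ is given by orders $\mathbb D_1,\dots,\mathbb D_n\in\mathrm C$. Its elements are the *cells* $x=(x_1,\dots,x_n)$, where $x_i$ is a point or an interval of $\mathbb D_i$. The *sort* of a cell records which components are intervals, and a *box* is a cell in which all are. For $r\in\mathfrak R^n$, the relation $r(x,y)$ holds if $r_i(x_i,y_i)$ holds for all $i$.

Some sorts are empty when an axis has only one point.

### 2.2. Definability and independence

As in [7], $FO+S$ is many-sorted first-order logic with the relations of $S$ and without built-in equality. The set $S$ *defines* a relation over $\mathrm C$ if one formula of $FO+S$ defines it in all structures over $\mathrm C$. Two sets are *equally expressive* if each defines all members of the other. A set is *independent* if no member is defined by the others.

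To refute definability, we exhibit a sort-preserving permutation of one structure that preserves $S$ and its complements but not the target relation.

### 2.3. Types and links

A point is regarded as its own only endpoint. The *diagram* of a letter is the chain, of at most four points, formed by the endpoints of two objects that it relates. A point of the diagram is *shared* if it is an endpoint of both.

Suppose that the diagram has $\lambda$ points to the left of the first argument, $\mu$ strictly inside it, and $\nu$ to its right. An object of the appropriate sort is in the domain of the letter exactly when the order has at least that many points in the three regions. The *type* of the letter over $\mathrm C$ consists of the sort of its first argument and the following triple:

- $(\lambda,\mu,\nu)$ over $\mathsf{Lin}$ and $\mathsf{Dis}$;
- $(\min(\lambda,1),0,\min(\nu,1))$ over $\mathsf{Den}$;
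- $(0,\mu,0)$ over $\mathsf{Unb}$;
- $(0,0,0)$ over $\mathsf{Den}\cap\mathsf{Unb}$.

Over $\mathrm C$, the reduced triple describes the same domain. All triples with $\lambda+\mu+\nu\le2$ occur, subject to $\mu=0$ for points, and those for intervals occur within $\mathfrak I$. The four cases therefore have $10,4,3,1$ interval types and $6,4,1,1$ point types. So **$\kappa$ is the number of types**, counting only interval types in the case of boxes.

The type of $r\in\mathfrak R^n$ is the tuple $u$ of the types of its letters, and $X_u$ denotes its domain. We write $r:u\to v$ if the inverse of $r$ has type $v$. The range of $r$ is then $X_v$.

The *signed endpoints* of a sort are the symbols $\pm a_i,\pm b_i$ for its interval coordinates and $\pm c_i$ for its point coordinates. For such a symbol $\alpha$, let $\alpha(x)$ be the corresponding endpoint of $x$. **Values of negative symbols are always compared in the reversed order.** For a set $P$ of signed endpoints, put
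$$x\le_Px'\iff\alpha(x)\le\alpha(x')\text{ for all }\alpha\in P.$$

**Definition 2.2.** Let $\alpha$ and $\beta$ be signed endpoints of the first and second argument of $r$, with the same coordinate $i$ and the same sign.

- $\alpha\to\beta$ is a *weak link* if they name the same point of the diagram of $r_i$. It *holds* of $(x,y)$ if $\alpha(x)\le\beta(y)$.
- $\alpha\to\beta$ is a *strict link* if neither point is shared and $\beta$ immediately follows $\alpha$ in the direction of their sign. It *holds* if $\alpha(x)<\beta(y)$.

The links of $r$ form a bijection $\varphi_r:H_r\to H'_r$ between two sets of signed endpoints. The inverse of $r$ has the links $-\beta\to-\alpha$.

| letter | weak links | strict links |
|---|---|---|
| $\mathsf e$ | $\pm a\to\pm a,\ \pm b\to\pm b$ | |
| $\mathsf m$ | $\pm b\to\pm a$ | |
| $\mathsf b$ | | $+b\to+a$ |
| $\mathsf s$ | $\pm a\to\pm a$ | $+b\to+b$ |
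| $\mathsf f$ | $\pm b\to\pm b$ | $-a\to-a$ |
| $\mathsf d$ | | $-a\to-a,\ +b\to+b$ |
| $\mathsf o$ | | $+a\to+a,\ +b\to+b,\ -b\to-a$ |

*Table 2. The links of Allen's relations, up to inverses.*

We shall use four elementary facts.

**(F1)** *$r(x,y)$ holds exactly when all links of $r$ hold.* Weak links make the shared points coincide. Two consecutive points of a diagram either belong to one argument or form a strict link.

**(F2)** *If $r(x,y)$ holds, either end of a strict link can be moved to any point strictly between the two ends, and $r$ still holds.* The diagram does not change.

**(F3)** *If $a_i$ and $b_i$ are linked to different endpoints, then left is linked to left and right to right.* Linked points are at most one step apart in the diagram. A crossing would force both endpoints to be shared, and shared endpoints have only weak links.

**(F4)** *If $[a,b]$ and $[a',b']$ are in the domain of a letter, then so is one of $[a,b']$ and $[a',b]$.* When $a\le a'$, take $[a,b']$.

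### 2.4. Strategy

For the lower bound we place relations on incomparable domains. For the upper bound we show that, on average, each domain supports only polynomially many independent relations. To do so, we cut relations into parts that behave like a single comparison, and recover new parts by following chains of old ones.

## 3. Completeness Results in the Five Classes

Fix $\mathrm C$ and $S\subseteq\mathfrak R^n$. In this section, "definable" means definable from $S$ over $\mathrm C$.

### 3.1. Definability of preorders

Let $L_u$ be the family of sets $P$ such that the restriction of $\le_P$ to $X_u$ is definable.

**Lemma 3.1.** *$L_u$ is closed under $P\mapsto-P$, union and intersection. If $P,A\in L_u$ and $A=-A$, then $(P\cap-P)\cup(P\setminus A)\in L_u$.*

*Proof.* Inversion and conjunction give the first two operations.

For intersection, we claim that $\le_{P\cap Q}$ equals $(\le_P\circ\le_Q)^2$ on $X_u$. The composite is clearly contained in $\le_{P\cap Q}$. Conversely, let $x\le_{P\cap Q}x'$. By (F4), each $x_i$ can be turned into $x'_i$ by at most two changes of one endpoint, without leaving the domain. Each change lowers just one signed endpoint. That symbol is outside $P$ or outside $Q$, so the change is allowed by one of the two preorders. Perform these changes in all coordinates in parallel.

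For the last assertion, put $K=P\setminus(-P\cup A)$. Consider the condition that $x\le_Px'$ and that every $z\in X_u$ with $x\le_Pz\le_Px'$ satisfies
$$(z\le_Ax\to z\le_Px)\ \wedge\ (x'\le_Az\to x'\le_Pz).$$
It holds if $x\le_Px'$ and the two cells agree on $K$. Suppose instead that they differ at $\alpha\in K$. Exchange their values at that endpoint. By (F4), one of the resulting cells lies in $X_u$, and it violates the display. So the condition defines $\le_Q$ for $Q=P\cup-K$. The required set is $P\cap-Q$. ∎

If some member of $L_u$ contains $\alpha$, let $J_u(\alpha)$ be the least one. A *piece* is a pair $(u,J)$ with $J$ of this form. Its *top* is $T=\{\beta\in J:J_u(\beta)=J\}$, and its *base* is $B=J\setminus T$. The piece is *symmetric* if $J=-J$. Note that $J_u(-\beta)=-J_u(\beta)$.

**Lemma 3.2.** *The base satisfies $B=-B$. If the top contains both $\beta$ and $-\beta$, the piece is symmetric.*

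*Proof.* The second assertion is immediate. For the first, let $J=J_u(\alpha)$.

We begin by showing that $J\setminus-J\subseteq T$. Let $\beta\in J\setminus-J$. Then $-\alpha\notin J$, since otherwise $-J\subseteq J$ and hence $-J=J$. Put $A=J_u(\beta)\cup-J_u(\beta)$. If $\alpha\notin A$, then $(J\cap-J)\cup(J\setminus A)$ contains $\alpha$ and omits $\beta$, contradicting Lemma 3.1 and the minimality of $J$. So $\alpha$ or $-\alpha$ lies in $J_u(\beta)\subseteq J$. It must be $\alpha$, and therefore $\beta\in T$.

Now let $\beta\in B$. We have shown that $-\beta\in J$. If $-\beta\in T$, then $J_u(\beta)=-J$ is a subset of $J$ of the same size, so $\beta\in T$. Hence $-\beta\in B$. ∎

### 3.2. Definability of parts of a relation

For $r:u\to v$ and $P\subseteq H_r$, let $r|P$ consist of the pairs in $X_u\times X_v$ for which the links from $P$ hold.

**Lemma 3.3.** *Let $r:u\to v$ be in $S$. Then $H_r\in L_u$ and $H'_r\in L_v$. For $P\subseteq H_r$, we have $P\in L_u$ if and only if $\varphi_rP\in L_v$. In that case $r|P$ is definable.*

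*Proof.* We first show that, for $x\in X_u$,
$$(r|P)(x,y)\iff\exists z\,(x\le_Pz\wedge r(z,y)).\tag{1}$$
The implication from right to left is clear. For the other, choose $z$ with $r(z,y)$. If $\alpha(z)<\alpha(x)$ for some $\alpha\in P$, then the link of $\alpha$ is strict, and (F2) lets us move that endpoint of $z$ to $\alpha(x)$. Each endpoint is moved at most once, and in the end $x\le_Pz$.

Next, for $y,y'\in X_v$,
$$y\le_{\varphi_rP}y'\iff\forall x\,\big((r|P)(x,y)\to(r|P)(x,y')\big).\tag{2}$$
Here the implication from left to right is clear. Suppose that $\beta(y')<\beta(y)$ for a link $\alpha\to\beta$ with $\alpha\in P$. Choose $x$ with $r(x,y)$. If this link fails for $(x,y')$, we are done. Otherwise it is strict and $\alpha(x)<\beta(y')<\beta(y)$. By (F2), moving $\alpha(x)$ to $\beta(y')$ gives a counterexample to the right side.

Taking $P=H_r$ in (2) gives $H'_r\in L_v$. If $P\in L_u$, then (1) defines $r|P$, and (2) gives $\varphi_rP\in L_v$. The same argument for the inverse of $r$ proves the rest. ∎

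Let $W_r\subseteq H_r$ be the set of sources of weak links, and put
$$M_r=(H_r\cap-H_r)\cap\varphi_r^{-1}(H'_r\cap-H'_r).$$
Then $W_r=M_r\cap-M_r$. Indeed, weak links come with both signs. If $\alpha$ had a strict link and $\pm\alpha\in M_r$, its diagram would have two points on each side of $\alpha$, making five points. For $r\in S$, it follows that $M_r,W_r\in L_u$.

**Lemma 3.4.** *Let $r:u\to v$ be in $S$, and let $\alpha\in H_r$. Then $\varphi_r$ maps $J_u(\alpha)$ onto $J_v(\varphi_r\alpha)$, and top onto top. The links from the base are weak. The links from the top are all weak or all strict.*

*Proof.* The first assertion follows from Lemma 3.3. Both $B$ and $\varphi_rB$ are closed under change of sign, by Lemma 3.2. Hence $B\subseteq M_r\cap-M_r=W_r$. If some $\beta$ in the top lies in $W_r$, then $J_u(\alpha)=J_u(\beta)\subseteq W_r$. ∎

### 3.3. Definability along walks

For a piece $p=(u,J)$, let $X_p=\{(\beta(x))_{\beta\in J}:x\in X_u\}$. This is a quotient of $X_u$ by a definable equivalence, so we may quantify over it. It carries the definable partial order $\le_J$, which we write as $\le$.

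In the situation of Lemma 3.4, we say that $r$ has an *arc* from $p=(u,J_u(\alpha))$ to $q=(v,J_v(\varphi_r\alpha))$. The arc is weak or strict according to its top links. By (F3), $\varphi_r$ preserves coordinates, signs, and the order of endpoints with the same coordinate and sign. There is at most one such bijection between two given sets. We may therefore identify the index sets of pieces connected by arcs, independently of the route.

The relation $r|J$ now has a simple form.

- For a weak arc it is $x\le y$. Here $X_p=X_q$, since weak links hold with equality on $r$. The identity between these two sets is definable: $x$ is the greatest element below $y$.
- For a strict arc it is $x\prec y$, meaning that $x$ and $y$ agree on the base and $x$ is strictly smaller at every top index.

Every element at either end of an arc has a neighbour at the other end. By (2), it is determined by its set of neighbours.

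Let $G(S)$ be the graph with vertices $(u,\alpha)$ and an edge $(u,\alpha)\to(v,\beta)$ for each link $\alpha\to\beta$ of each $r:u\to v$ in $S$. An edge has *gain* $0$ if weak and $1$ if strict. Walks may traverse edges backwards, with the gain negated. The gain of a walk is the sum over its steps.

**Lemma 3.5.** *Let $r:u\to v$. Suppose that adding $r$ to $S$ changes none of the partial functions $J_w$. Suppose also that, for each link $\alpha\to\beta$ of $r$, the graph $G(S)$ has a walk from $(u,\alpha)$ to $(v,\beta)$ with the gain of that link. Then $S$ defines $r$.*

*Proof.* Lemma 3.4 applies to $S\cup\{r\}$, which has the same pieces as $S$. By (F1), it suffices to define the relation of each arc $p\to q$ of $r$. We call this the *new arc*. The assumed walk gives a walk of arcs of $S$ from $p$ to $q$ with the same gain.

The set $X_u$ is definable, and $r$ is empty when $X_u$ is. So we need only consider structures in which $X_u$, and hence every set along the walk, is nonempty.

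**The classes $\mathsf{Lin}$, $\mathsf{Dis}$ and $\mathsf{Unb}$.** We first claim that the ends $p',q'$ of a walk of gain $0$ satisfy $X_{p'}=X_{q'}$.

Over $\mathsf{Lin}$ and $\mathsf{Dis}$, a type determines the size of the diagram and the positions of the first argument's endpoints in it. The set $X_{p'}$ is obtained by embedding the diagrams into the axes in all possible ways and reading off the positions of its indices. An arc preserves the sizes and the base positions. It shifts each top position by its gain, in the direction of the sign of the index. A walk of gain $0$ therefore restores all positions.

Over $\mathsf{Unb}$, the type determines the differences between positions in the same coordinate, and $X_{p'}$ depends only on these differences. They change by the same rule, which proves the claim.

Next, the identity between $X_{p'}$ and $X_{q'}$ is definable, by induction on the length of the walk. This is clear for an empty walk, a single weak step, or a concatenation of two shorter walks of gain $0$. Any other walk of gain $0$ consists of a shorter one enclosed between two strict steps in opposite directions. Identify the two inner sets by induction. Elements of the two outer sets are then equal exactly when they have the same neighbours.

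This settles the case of a weak new arc. A walk of gain $1$ consists of a walk of gain $0$, a forward strict step, and another walk of gain $0$. Transporting that step along the two identities defines a strict new arc.

**The classes $\mathsf{Den}$ and $\mathsf{Den}\cap\mathsf{Unb}$.** Here we forget signs when comparing the sets $X_{p'}$, and read their elements as tuples of endpoints. The set of base parts of these tuples is the same at both ends of any arc.

Call a point *inner* if it is neither least nor greatest. The *core* of a piece consists of the elements whose top values are inner. By density, these are all tuples that have one of the possible base parts, have inner top values, and satisfy $a_i<b_i$ whenever both endpoints occur.

Weak arcs preserve symmetry of pieces. Strict arcs are of two kinds.

*Plain arcs $p'\to q'$, with neither end symmetric.* By Lemma 3.2, distinct top indices name distinct endpoints, none of them in the base. By (F3), the two cores coincide. If $x\prec y$, density gives core elements $z$ with $x\prec z\prec y$. We can choose them arbitrarily close to $y$ in all top values, or arbitrarily close to $x$.

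Consequently, for $y\in X_{q'}$, the upper bounds in $X_{p'}$ of $\{x:x\prec y\}$ are the elements $x'\ge y$. If one exists, then $x\prec y\le x'\prec y'$ for some $x$ and $y'$. In that case $y$ is in the core and is the least upper bound. Taking least upper bounds thus defines the identity between the cores. It also lets us define $\prec$ on the core.

*Membership arcs, with a symmetric end $p'$ and another end $q'$.* Each top endpoint of $p'$ has two strict links. It therefore lies immediately between the two endpoints of the other argument, and all three points are unshared. A diagram has at most four points, so $p'$ has no other endpoint in that coordinate and $q'$ is not symmetric.

The arc says that the bases agree and that each top point on the $p'$ side lies inside the corresponding interval on the $q'$ side. We call this relation membership. The set $X_{p'}$ equals its core. The order on $X_{q'}$ is containment or reverse containment over a fixed base part, and each element is approximated from inside by core elements.

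Between any two non-symmetric pieces of the walk, we can now define the identity on some set $Z$ containing their common core. We have done this for weak and plain arcs. A stretch of symmetric pieces has only weak arcs and is flanked by two membership arcs. Across it, two elements are equal exactly when they have the same members. Now compose these partial identities. At each step the orders agree up to reversal.

If the walk has only weak arcs, the new arc is weak and we are done. Otherwise there are four cases.

1. *The new arc is plain.* The walk has gain $1$ and its membership arcs come in pairs, so it contains a plain arc. Hence the core and its relation $\prec$ are definable. Now $x\prec y$ holds exactly when $x\le z\prec z'\le y$ for some core elements $z,z'$.
2. *The new arc is a membership arc.* Starting from its symmetric end, the first strict arc of the walk is also a membership arc. Then $x$ is a member of $y$ exactly when $x$ is a member of some $z\in Z$ contained in $y$.
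3. *The new arc is weak, with symmetric ends.* The first and last strict arcs of the walk are membership arcs. Elements of $X_p=X_q$ are equal exactly when they are members of the same elements of $Z$.
4. *The new arc is weak, with non-symmetric ends.* The first strict arc of the walk has an end with the same set and order as $p$. So either all elements of $X_p=X_q$ are approximated by core elements from below, or all are approximated from above. Two elements are equal exactly when the same elements of $Z$ lie below them and the same lie above them.

In the last two cases, the identity and the order define the new arc. ∎

### 3.4. Small defining sets

**Lemma 3.6.** *Let $r_1,\dots,r_m$ be relations of $\mathfrak R^n$, or of $\mathfrak I^n$, none of which is defined over $\mathrm C$ by its predecessors. Then $m\le48n^2\kappa^n$, with $\kappa$ from the corresponding row of Tab. 1.*

*Proof.* Add the relations one at a time. There are $V\le4n\kappa^n$ relevant vertices $(u,\alpha)$. Once defined, a set $J_u(\alpha)$ can only shrink. Hence at most $4nV$ steps change some $J_u$. By Lemma 3.5, every other step adds an edge whose ends were not joined by a walk of the same gain.

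In a component of the graph, the gains of closed walks form a group $g\mathbb Z$. It is generated by the gains of simple cycles, so we may take $0\le g\le V$. Give the component weight $1+\lfloor\log_2g\rfloor$ if $g>0$, and $2+\lfloor\log_2V\rfloor$ if $g=0$.

Adding an edge never increases the total weight. An edge of the kind just described strictly decreases it. Either it merges two components into one whose weight is at most the smaller of theirs, or it properly enlarges a group $g\mathbb Z$. The initial weight is at most $V(2+\log_2V)$, and $\log_2V\le6n$. Thus $m\le V(10n+2)\le48n^2\kappa^n$. ∎

## 4. Incompleteness Results in the Five Classes

**Lemma 4.1.** *For $n\ge3$, each of $\mathfrak R^n$ and $\mathfrak I^n$ has a subset that is independent over $\mathrm C$ and has at least $\kappa^{n-2}/(7\sqrt n)$ members.*

*Proof.* Over $\mathsf{Den}\cap\mathsf{Unb}$, take $\{<,\mathsf b\}^n$, or $\{\mathsf b\}^n$ for boxes. Each of these $\kappa^n$ relations concerns its own sort. Transposing two cells that it relates breaks it and preserves the others.

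Now take one of the other four classes. Compare one-dimensional types of the same sort componentwise. For each type $\tau$, choose a letter $\rho_\tau$ of that type, from $\mathfrak I$ if $\tau$ is an interval type. Choose also an order $\mathbb D_\tau\in\mathrm C$ and an object $x_\tau$ that lies in the domains of exactly the types $\tau'\le\tau$:

- Over $\mathsf{Lin}$ and $\mathsf{Dis}$, use a finite chain with exactly the required points.
- Over $\mathsf{Den}$, use $[0,1]\cap\mathbb Q$, and let the object touch an end precisely when no point is required on that side. For the point type $(0,0,0)$, use the one-point order.
- Over $\mathsf{Unb}$, use $\mathbb Z$, with the interval $[0,\mu+1]$ or the point $0$.

The *rank* of a word of types is the sum of all entries of its triples. Each type contributes $0$, $1$ or $2$, so the rank of a random word of length $n-2$ has variance at most $n$. By Chebyshev's inequality, at least three quarters of the words have one of at most $5\sqrt n$ ranks. Hence there is a set $U$ of at least $\kappa^{n-2}/(7\sqrt n)$ words of equal rank. For $t=(t_3,\dots,t_n)\in U$, put
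$$r^t=(\mathsf o,\mathsf s,\rho_{t_3},\dots,\rho_{t_n}).$$

Fix $t\in U$. For $i\ge3$, use the axis $\mathbb D_{t_i}$ and put $x_i=x_{t_i}$. Choose the first two coordinates as follows.

| class | $\mathbb D_1=\mathbb D_2$ | $x_1$ | $x_2$ | $x'_1$ |
|---|---|---|---|---|
| $\mathsf{Lin},\mathsf{Dis},\mathsf{Unb}$ | $\mathbb Z$ | $[0,2]$ | $[0,1]$ | $[0,1]$ |
| $\mathsf{Den}$ | $[0,1]\cap\mathbb Q$ | $[0,\frac12]$ | $[0,\frac12]$ | $[0,1]$ |

Let $x'$ be $x$ with $x_1$ replaced by $x'_1$. The interval $x'_1$ takes part in no overlap, so $x'$ occurs in none of our relations. The cell $x$ is in the range of none of them, because nothing starts $x_2$ or nothing overlaps $x_1$. It is in the domain of $r^{t'}$ exactly when $t'\le t$ in every coordinate. As the ranks are equal, this means $t'=t$.

The transposition of $x$ and $x'$ therefore breaks $r^t$ and preserves every other $r^{t'}$. ∎

## 5. Completeness Results for Boxes in the Class $\mathsf{Den}\cap\mathsf{Unb}$

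Let $\emptyset\ne S\subseteq\mathfrak I^n$. For each coordinate $i$, let $A_i$ be the least of the sets
$$\{\mathsf e\},\qquad\{\mathsf e,\mathsf s,\bar{\mathsf s}\},\qquad\{\mathsf e,\mathsf f,\bar{\mathsf f}\},\qquad\{\mathsf e,\mathsf d,\bar{\mathsf d}\},\qquad\mathfrak I$$
that contains $r_i$ for all $r\in S$. The coordinate is *trivial* in the first case, *one-sided* in the next two, *nested* in the fourth, and *full* in the last.

The *mirror* is the permutation of $\mathfrak I$ induced by reversing the order. It fixes exactly $\mathsf e,\mathsf d,\bar{\mathsf d}$. The following maps are *admissible*:

- the bijections between one-sided sets, equal or different, that commute with inversion;
- the identity on $\{\mathsf e,\mathsf d,\bar{\mathsf d}\}$;
- the identity and the mirror on $\mathfrak I$.

**Definition 5.1.** Coordinates $i,j$ are *twins via* an admissible map $g:A_i\to A_j$ if $r_j=g(r_i)$ for all $r\in S$. A relation $r^*\in\mathfrak I^n$ is *compatible* with $S$ if $r^*_i\in A_i$ for all $i$, and $r^*_j=g(r^*_i)$ whenever $i,j$ are twins via $g$.

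We show that compatible relations are definable. We may assume that $S$ is closed under inverses. There is only one type, so we drop the subscript $u$. By Tab. 2 and Lemma 3.3, every $J(\alpha)$ is defined.

Call $+a_i$ and $-b_i$ *inward*, and let $\dagger$ exchange them.

**Lemma 5.2.** *For $P,Q\in L$, let $K$ consist of the inward $\alpha\in P\setminus-Q$ with $\alpha^\dagger\in Q\setminus-P$. The relation*
$$R(x,y):\qquad x\le_{P\cap-Q}y\quad\text{and}\quad\alpha(x)<(-\alpha^\dagger)(y)\text{ for all }\alpha\in K$$
*is definable, and $(P\cap-Q)\cup K\in L$.*

*Proof.* We claim that $\exists z\,(x\le_Pz\wedge y\le_Qz)$ defines $R$. The bounds on each single endpoint of $z$ are consistent exactly when $x\le_{P\cap-Q}y$. By unboundedness, we can also achieve $a_i(z)<b_i(z)$ exactly when each lower bound on $a_i(z)$ is below each upper bound on $b_i(z)$. This is automatic for two bounds from the same box. The other pairs give the displayed inequality for each inward $\alpha\in P$ with $\alpha^\dagger\in Q$. For $\alpha\notin K$, it already follows from $x\le_{P\cap-Q}y$.

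Next, $\forall y\,(R(x',y)\to R(x,y))$ defines $x\le_{(P\cap-Q)\cup K}x'$. The preorder clearly implies the formula. Conversely, taking $y=x'$ gives the comparisons in $P\cap-Q$. Suppose that $+a_i\in K$ and $a_i(x')<a_i(x)$. Obtain $y$ from $x'$ by lowering $b_i$ to $\min(b_i(x'),a_i(x))$. Since $+b_i\notin P$, we have $R(x',y)$, while $R(x,y)$ fails. The case $-b_i\in K$ is symmetric. ∎

A link $\alpha\to\alpha$ is a *loop*. Let $F$ consist of the signed endpoints that have a weak loop in every $r\in S$. Then $F=\bigcap_{r\in S}(W_r\cap\varphi_rW_r)$, so $F\in L$. It covers the trivial coordinates and one endpoint of each one-sided coordinate.

**Lemma 5.3.** *$J(\alpha)\cap-J(\alpha)\subseteq F$ for every $\alpha$.*

*Proof.* We may take $\alpha$ inward. Put $J=J(\alpha)$ and $Y=J\cap-J$. Fix $r\in S$, and put $E=H_r\cup-H_r$ and $E'=H'_r\cup-H'_r$. After inverting $r$ if necessary, $\alpha\in E$. So $J$ or $-J$ is contained in $H_r$.

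First, $Y\subseteq W_r$. Otherwise some $\beta$ and $-\beta$ in $Y$ both have strict links. They lie in the top by Lemma 3.4, so $J=-J$. By Tab. 2, their letter is $\mathsf o$ or $\bar{\mathsf o}$, and one of them lies in $M_r$. Then $J\subseteq M_r\cap-M_r=W_r$, a contradiction.

Second, $Y\subseteq E\cap E'$. This is clear if $\alpha\in E'$. Otherwise the letter at $\alpha$ is $\mathsf m$, $\mathsf b$ or an inverse of these, and $\alpha^\dagger\in E'\setminus E$. Lemma 5.2 for $E,E'$ gives $J\subseteq(E\cap E')\cup K$, with all members of $K$ inward. As $Y=-Y$, the inclusion follows.

A weak link that is not a loop comes from $\mathsf m$ or $\bar{\mathsf m}$, and such a coordinate contributes nothing to $E\cap E'$. So every member of $Y$ has a weak loop in $r$. ∎

Write $\alpha\sim\beta$ if $J(\alpha)=J(\beta)$. A *class* is an equivalence class outside $F$. By Lemmas 3.2 and 5.3, all bases lie in $F$, so $T\cup F\in L$ for every class $T$.

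The *status* of $\alpha$ in a relation says whether it is the source of a weak link, a strict link, or no link. By Lemma 3.4, statuses in each $r\in S$ are constant on classes. By Tab. 2, the statuses of $\pm a_i,\pm b_i$ determine the letter $r_i$.

**Lemma 5.4.** *Over $\mathsf{Den}\cap\mathsf{Unb}$, the set $S$ defines every compatible relation $r^*$.*

*Proof.* We first prove the following claim. *If $\alpha$ and $\beta$ lie in one class, then their coordinates $i,j$ are twins, they have the same status in $r^*$, and their images under $\varphi_{r^*}$, if defined, lie in one class.*

Suppose that $i$ is nested or full, and take $\alpha$ inward. For every letter other than $\mathsf e$, either it or its inverse gives different statuses to $+a$ and $+b$. Hence $+a_i\not\sim+b_i$.

Let $T$ and $T^\dagger$ be the classes of $\alpha$ and $\alpha^\dagger$. Apply Lemma 5.2 to $P=T\cup F$ and $Q=T^\dagger\cup F$. Here $P\cap-Q=F$ and $\alpha\in K$, so $T\subseteq K$. Thus $\beta$ is inward and $\beta^\dagger\sim\alpha^\dagger$.

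The map $\pm\alpha\mapsto\pm\beta$, $\pm\alpha^\dagger\mapsto\pm\beta^\dagger$ therefore preserves classes, and hence statuses in $S$. On letters it induces the identity or the mirror; call this map $g$. Then $r_j=g(r_i)$ for all $r\in S$, so $i,j$ are twins and $r^*_j=g(r^*_i)$. The map thus carries the links of $r^*_i$ to those of $r^*_j$, as required.

If $i$ is one-sided, then so is $j$, by the previous case. A letter of $A_i$ gives $\alpha$ a weak loop, gives $\alpha$ a strict loop, or gives $-\alpha$ a strict loop. The same holds for $A_j$ and $\beta$. Matching these alternatives gives an admissible map via which $i,j$ are twins. Compatibility now proves the claim.

The relation $r^*$ has weak loops on $F$, and $\le_F$ is definable. By (F1), it remains to define $r^*|(T\cup F)$ for each class $T\subseteq H_{r^*}$. By the claim, its links from $T$ are all weak or all strict.

Suppose that the coordinates of $T$ are one-sided or nested. Then these links are loops. If they are weak, the relation is $\le_{T\cup F}$. If they are strict, choose $r\in S$ with a strict link from $T$; one exists because these coordinates are nontrivial and $S$ is closed under inverses. The required relation is $r|(T\cup F)$, which is definable by Lemma 3.3.

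Suppose that the coordinates of $T$ are full. Then $\alpha\not\sim\alpha^\dagger$ in each of them, since otherwise the mirror would fix all their letters. So $T$ has exactly one signed endpoint in each of its coordinates. The other endpoints, with the same signs, form a class $T'$. By the claim, $\varphi_{r^*}$ maps $T$ onto $T$ or onto $T'$.

One of $T,T'$ is inward. The relation $R$ obtained above for that class is the strict comparison of its values with those of the other, over equal values on $F$. As for plain arcs in Lemma 3.5, least upper bounds define equality between the $T$-values of one box and the $T'$-values of another, again over equal values on $F$. Composing gives the weak and strict comparisons from $T$ to either class. One of these is the required relation. ∎

## 6. Incompleteness Results for Boxes in the Class $\mathsf{Den}\cap\mathsf{Unb}$

**Lemma 6.1.** *If a nonempty $S\subseteq\mathfrak I^n$ defines $r^*\in\mathfrak I^n$ over $\mathsf{Den}\cap\mathsf{Unb}$, then $r^*$ is compatible with $S$.*

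*Proof.* Let every axis be $\mathbb Q$. The reflection $[a,b]\mapsto[-b,-a]$ preserves exactly the letters $\mathsf e,\mathsf d,\bar{\mathsf d}$. The stretching $[a,b]\mapsto[a,2b-a]$ preserves exactly $\mathsf e,\mathsf s,\bar{\mathsf s}$, and its mirror image exactly $\mathsf e,\mathsf f,\bar{\mathsf f}$. Maps of these kinds are used in [7]. If $r^*_i\notin A_i$, one of them, applied in coordinate $i$, preserves $S$ and breaks $r^*$.

Now let $i\ne j$ be twins via $g$. Some permutation $h$ of the intervals carries each $\rho\in A_i$ to $g(\rho)$. It is obtained by composing the reflection and the map $[a,b]\mapsto[a,a+1/(b-a)]$, which exchanges $\mathsf s$ and $\bar{\mathsf s}$, as needed. Replacing $(x_i,x_j)$ by $(h^{-1}x_j,hx_i)$ preserves $S$. It preserves $r^*$ only if $r^*_j=g(r^*_i)$.

Finally, a coordinate is its own twin only via the identity, by the minimality of $A_i$. ∎

## 7. Harvest: The Picture in Dimension $n$

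**Theorem 7.1.** *Let $\mathrm C$ be $\mathsf{Lin}$, $\mathsf{Dis}$, $\mathsf{Den}$, $\mathsf{Unb}$ or $\mathsf{Den}\cap\mathsf{Unb}$, with structures as in Definition 2.1, and let $n\ge3$. The number $N$ of expressively different subsets of $\mathfrak R^n$, respectively $\mathfrak I^n$, satisfies*
$$\frac{\kappa^{n-2}}{7\sqrt n}\le\log_2N\le240\,n^3\kappa^n,$$
*where $\kappa$ is taken from the first, respectively second, row of Tab. 1.*

*Proof.* Distinct subsets of an independent set are expressively different, so Lemma 4.1 gives the lower bound.

For the upper bound, go through any set and keep only the relations not defined by those already kept. By Lemma 3.6, this leaves an equally expressive subset of size at most $m=48n^2\kappa^n$. There are at most $(26^n+1)^m\le2^{5nm}$ such subsets. ∎

**Theorem 7.2.** *Over $\mathsf{Den}\cap\mathsf{Unb}$, a nonempty $S\subseteq\mathfrak I^n$ defines a relation of $\mathfrak I^n$ if and only if that relation is compatible with $S$. The number of expressively different subsets of $\mathfrak I^n$ is*
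$$1+n!\,[z^n]\exp\Big(z+\sum_{k\ge1}\big(1+2^{k-1}+2^{2k-1}\big)\frac{z^k}{k!}\Big)=2^{(1+o(1))n\log_2n}.$$
*For $n=1,2,3,4$ it equals $6$, $37$, $328$ and $3516$.*

*Proof.* The first assertion is Lemmas 5.4 and 6.1.

A nonempty language is therefore specified by the sets $A_i$, the partition of the nontrivial coordinates into blocks of twins, and the admissible maps from the first coordinate of each block to the others. These maps are unique, and the data can be read off from the definable relations. Every choice of data occurs: take all relations satisfying it.

A block of $k$ coordinates can be nested in one way, full in $2^{k-1}$ ways, and one-sided in $2\cdot4^{k-1}$ ways. The exponential formula gives the count. The summand $z$ accounts for trivial coordinates, and the initial $1$ for the empty set, which defines no basic relation.

The count lies between the Bell number $B_n$ and $1+4^nB_{n+1}$, which gives the asymptotic estimate. ∎

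## 8. Conclusions

In all five classes, the logarithm of the number of languages is governed by the number of possible domains of a basic relation. For boxes, density and unboundedness together leave a single domain. The classification of [7] then extends to every dimension, through a test on pairs of coordinates. Either hypothesis alone leaves doubly exponentially many languages, so a list of all languages cannot stay small as the dimension grows.

Two questions remain:

1. What are the exact polynomial factors in Theorem 7.1?
2. What are the bases if all axes must be the same order? For boxes over $\mathsf{Den}$ and $\mathsf{Unb}$, our constructions already use equal axes, so the bases remain $4$ and $3$. Over $\mathsf{Lin}$ and $\mathsf{Dis}$, and for cells over $\mathsf{Den}$, our lower bounds use axes of different sizes.
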